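\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cb}{\bar{B}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{sett}{Setting}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Leave-One-Out Proof of the Nearest Neighbor Characterization of Lebesgue Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{keywords:} Lebesgue points, Nearest Neighbor algorithms, tie-breaking

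\begin{abstract}
Cesari and Colomboni proved that a point of a metric space is a Lebesgue point of a bounded function exactly when the $1$-Nearest Neighbor estimate at that point converges in $\cL^1$ to the value of the function, provided that either the mass of small spheres or the bias of the tie-breaking rule is under control.
We derive both implications from one elementary leave-one-out inequality.
A single short argument covers the two hypotheses, and it applies to every integrable function.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a metric space, and let $\cb_r$ be the closed ball of radius $r$ around a point $x$ of its support.
One calls $x$ a \emph{Lebesgue point} of a function $\eta$ when
\[
    \frac{1}{\mu(\cb_r)} \int_{\cb_r} |\eta-\eta(x)| \dif\mu \to 0 \;, \qquad \text{as } r\to0^+ \;.
\]
Another way of approaching $x$ is to draw $m$ independent points from $\mu$ and keep a closest one, $X^x_m$.
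It is natural to ask whether $\eta(X^x_m)\to\eta(x)$ in $\cL^1$ precisely at Lebesgue points.
The difficulty comes from spheres of positive mass around $x$, on which several sample points can tie for the smallest distance.

The classical analysis of the Nearest Neighbor rule by \citet{CH} works at atoms and at continuity points.
\citet{Dev} replaced continuity with the Lebesgue point property, breaking ties by index.
Differentiation of measures also underlies the consistency theorems of \citet{CG} and \citet{CD} for $k$-Nearest Neighbor classifiers in metric spaces, whose proofs break ties at random.

The question above was answered by \citet[Theorem~5 and Corollary~1]{CC}.\footnote{Statements of that paper are numbered as in its arXiv version.}
Convergence in $\cL^1$ always forces $x$ to be a Lebesgue point.
The converse can fail, but it holds if every small sphere has at most a fixed multiple of the mass of the open ball it encloses (condition~\eqref{e:A} below), or if the tie-breaking rule has bounded bias (condition~\eqref{e:B}).
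To prove the converse, they set aside two degenerate cases and construct an \emph{$\alpha$-sequence} of radii $r_m$, tuned to $m$, $\mu$, and $\eta$.
They then reduce the problem to the spheres of radius $r_m$, and estimate these once under each condition, the second time through repeated extraction of subsequences.
This takes six lemmas and three theorems.
We know of no other proof of the full statement.

\paragraph{Our contributions.}

We give a short and self-contained proof of this characterization (Theorem~\ref{t:main} and Corollary~\ref{c:main}).
It has one lemma, which says that, for every tie-breaking rule, an expectation at $X^x_m$ lies between two quantities that differ only in that an open ball is replaced by the closed one.
The radius of this ball is the distance from $x$ to the sample with one point left out (Lemma~\ref{l:loo}).

The lower bound gives the first implication (Theorem~\ref{t:nn-leb}).
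For the converse (Theorem~\ref{t:leb-nn}), we delete all the small spheres that are heavy compared with the open balls they enclose.
On what is left, passing from closed to open balls costs only a constant factor, so the lemma applies.
Under~\eqref{e:A} there is nothing to delete, and under~\eqref{e:B} the deleted spheres are controlled directly by the hypothesis.
The deleted set does not depend on $m$.
The converse therefore needs no tuned radii and no subsequences, and the degenerate cases need no separate proof.
The argument also weakens boundedness of $\eta$ to integrability, and shows that the two upper limits in the theorem agree up to constant factors.

Several ingredients have earlier sources.
Conditioning on the distance to the next neighbor is a standard device.
See \citet{CG} and the appendix of \citet{CD}, where random tie-breaking leads to a convex combination of averages over an open and a closed ball.
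In the absence of ties, Lemma~\ref{l:loo} is the usual formula for the law of a nearest neighbor; compare \citet[Section~2.1]{GPWW}.
From \citet{CC} we take the estimate behind Theorem~\ref{t:nn-leb}, where we only simplify the choice of $m$, and the idea of the proof of Proposition~\ref{p:isimin}.
The fact that $|\eta-\eta(x)|$ has a small average on a heavy sphere appears, in contrapositive form and along a subsequence, in the proof of their Theorem~4.
What we add is the removal of all heavy spheres at once, combined with a two-sided bound that does not depend on the tie-breaking rule.

\paragraph{Outline of the paper.}
Section~\ref{s:prelim} fixes the setting and Section~\ref{s:loo} proves the lemma.
The two implications occupy Sections~\ref{s:nn-leb} and~\ref{s:leb-nn}.
Section~\ref{s:rules} verifies condition~\eqref{e:B} for rules that only see distances, and Section~\ref{s:iff} assembles the characterization.

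\section{Lebesgue points vs nearest neighbors}

\subsection{Setting and definitions}
\label{s:prelim}

\begin{sett}
The metric space $(\cX,d)$ is arbitrary (separability is not required) and carries its Borel $\sigma$-algebra.
The random points $X_1,X_2,\ldots$ of $\cX$ are independent, with common law $\mu$.
\end{sett}

\begin{definition}[Nearest neighbor]
A \emph{nearest neighbor} of $x\in\cX$ among $X_1,\ldots,X_m$ is an $\cX$-valued random variable that, for each outcome, equals one of the points $X_1,\ldots,X_m$ at minimal distance from $x$.
\end{definition}

No restriction is placed on how this point is chosen.
For $r\ge0$, we write $B_r$, $\cb_r$, and $S_r$ for the open ball, the closed ball, and the sphere with center $x$ and radius $r$.
In particular, $B_0=\varnothing$ and $\cb_0=\{x\}$.

\begin{assumption}
\label{a:base}
The following objects are fixed throughout:
\begin{enumerate}
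    \item a point $x\in\cX$ with $\mu(\cb_r)>0$ for all $r>0$;
    \item a measurable $\mu$-integrable function $\eta\colon\cX\to\R$ (for instance, a bounded one);
    \item for each $m\ge1$, a nearest neighbor $X^x_m$ of $x$ among $X_1,\ldots,X_m$.
\end{enumerate}
\end{assumption}

We put
\[
    D_k := d(x,X_k) \;, \qquad f := |\eta-\eta(x)| \;, \qquad \nu(A) := \int_A f \dif\mu \;.
\]
Thus $\nu$ is a finite measure with $\nu(\{x\})=0$, and $\eta(X^x_m)\to\eta(x)$ in $\cL^1$ means that $\E[f(X^x_m)]\to0$.

\begin{definition}[Lebesgue point]
The point $x$ is a \emph{Lebesgue point} if $\nu(\cb_r)/\mu(\cb_r)\to0$ as $r\to0^+$.
\end{definition}

We now recall the two conditions of \citet{CC}.
The first concerns the measure: there are $K\ge0$ and $R>0$ such that
\begin{equation}
    \label{e:A}\tag{A}
    \mu(S_r) \le K\,\mu(B_r) \qquad \text{for all } r\in(0,R) \;.
\end{equation}
The second concerns the tie-breaking rule: there are $C,R,M>0$ such that, for all $m\ge M$ and all $r\in(0,R)$ with $\mu(S_r)>0$,
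\begin{equation}
    \label{e:B}\tag{B}
    \E\bigl[ f(X^x_m) \mid X^x_m\in S_r \bigr] \le C\,\frac{\nu(S_r)}{\mu(S_r)} \;.
\end{equation}
The conditioning makes sense because $\P(X^x_m\in S_r)\ge\mu(S_r)^m>0$.

\subsection{Leaving one point out}
\label{s:loo}

A sample point that is strictly closer to $x$ than all the others must be selected, and the selected point must be at least as close as all the others.
The lemma is the average of these two remarks.
For $m\ge2$, let $T_m := \min\{D_1,\ldots,D_{m-1}\}$, so that
\begin{equation}
    \label{e:tail}
    \P(T_m>r) = \bigl(1-\mu(\cb_r)\bigr)^{m-1} \;.
\end{equation}

\begin{lemma}
\label{l:loo}
For every $m\ge2$ and every measurable $g\colon\cX\to[0,\infty)$,
\[
    m\,\E\biggl[ \int_{B_{T_m}} g\dif\mu \biggr]
\le
    \E\bigl[g(X^x_m)\bigr]
\le
    m\,\E\biggl[ \int_{\cb_{T_m}} g\dif\mu \biggr] \;.
\]
In particular, taking $g=1$, we have $m\,\E[\mu(B_{T_m})]\le1$.
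\end{lemma}

\begin{proof}
For $k\le m$, let $T_{m,k} := \min\{D_i \mid i\le m,\ i\ne k\}$.
For every outcome,
\[
    \sum_{k=1}^m g(X_k)\,\I_{\{D_k<T_{m,k}\}}
\le
    g(X^x_m)
\le
    \sum_{k=1}^m g(X_k)\,\I_{\{D_k\le T_{m,k}\}} \;.
\]
Indeed, at most one $k$ satisfies $D_k<T_{m,k}$, and for that $k$ we have $X^x_m=X_k$.
On the other hand, $X^x_m$ always equals some $X_k$ with $D_k\le T_{m,k}$.
Each $T_{m,k}$ is independent of $X_k$ and has the law of $T_m$, so the claim follows by taking expectations and applying Tonelli's theorem.
\end{proof}

\subsection{Nearest Neighbor \texorpdfstring{$\implies$}{implies} Lebesgue (for every rule)}
\label{s:nn-leb}

To test a ball of mass $p$, we use about $1/p$ sample points, so that with probability bounded away from zero exactly one of them falls inside it.

\begin{theorem}
\label{t:nn-leb}
If $\E[f(X^x_m)]\to0$ as $m\to\infty$, then $x$ is a Lebesgue point.
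\end{theorem}

\begin{proof}
As $r\to0^+$, we have $\nu(\cb_r)\to\nu(\{x\})=0$ and $p:=\mu(\cb_r)\to\mu(\{x\})$.
This settles the case $\mu(\{x\})>0$.
Otherwise $p\to0$, and $m:=\lceil1/p\rceil\to\infty$.
Since $B_{T_m}\supset\cb_r$ whenever $T_m>r$, the lower bound of Lemma~\ref{l:loo} and~\eqref{e:tail} give, for small $r$,
\[
    \E\bigl[f(X^x_m)\bigr]
\ge
    m\,\nu(\cb_r)\,(1-p)^{m-1}
\ge
    \frac{\nu(\cb_r)}{\mu(\cb_r)}\,(1-p)^{1/p} \;.
\]
The left-hand side tends to $0$ and $(1-p)^{1/p}\to1/e$, so $\nu(\cb_r)/\mu(\cb_r)\to0$.
\end{proof}

\subsection{Lebesgue \texorpdfstring{$\implies$}{implies} Nearest Neighbor (under either condition)}
\label{s:leb-nn}

To see the idea, suppose for a moment that all spheres are null and that $\nu(\cb_r)\le\e\,\mu(\cb_r)$ for every $r$.
Lemma~\ref{l:loo} then gives
\[
    \E\bigl[f(X^x_m)\bigr] \le m\,\E\bigl[\nu(\cb_{T_m})\bigr] \le \e\,m\,\E\bigl[\mu(B_{T_m})\bigr] \le \e \;.
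\]
In general, the same chain of inequalities works once the heavy spheres have been removed.

\begin{theorem}
\label{t:leb-nn}
Suppose that \eqref{e:A} or \eqref{e:B} holds.
If $x$ is a Lebesgue point, then $\E[f(X^x_m)]\to0$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Take the constants from whichever condition is assumed, and in case~\eqref{e:B} put $K:=1$.
Given $\e>0$, choose $\delta\in(0,R)$ such that, for all $r\in(0,\delta]$,
\begin{equation}
    \label{e:small}
    \nu(\cb_r)\le\e\,\mu(\cb_r)
    \qquad\text{and}\qquad
    \nu(B_r)\le\e\,\mu(B_r) \;.
\end{equation}
The first bound is the Lebesgue point property.
It implies the second, because $B_r$ is the union of an increasing sequence of closed balls of smaller radius.

Call the sphere $S_r$ \emph{heavy} if $r\in(0,\delta]$ and $\mu(S_r)>K\mu(B_r)$.
Heavy spheres are disjoint and have positive mass, so there are at most countably many of them.
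Let $H$ be their union.

\emph{Outside $H$.}
For all $r\in[0,\delta]$,
\begin{equation}
    \label{e:key}
    \nu(\cb_r\setminus H) \le (K+1)\,\e\,\mu(B_r) \;.
\end{equation}
For $r=0$, both sides vanish.
For $r>0$, this follows from~\eqref{e:small}: if $S_r$ is heavy then $\cb_r\setminus H\subset B_r$, and if it is not then $\mu(\cb_r)\le(K+1)\mu(B_r)$.
We now apply, in this order, the upper bound of Lemma~\ref{l:loo}, inequality~\eqref{e:key} on the event $\{T_m\le\delta\}$, and $m\,\E[\mu(B_{T_m})]\le1$ together with~\eqref{e:tail}:
\begin{align*}
    \E\bigl[(f\,\I_{H^c})(X^x_m)\bigr]
&\le
    m\,\E\bigl[\nu(\cb_{T_m}\setminus H)\bigr]
\\
&\le
    (K+1)\,\e\,m\,\E\bigl[\mu(B_{T_m})\bigr] + \nu(\cX)\,m\,\P(T_m>\delta)
\\
&\le
    (K+1)\,\e + \nu(\cX)\,m\,\bigl(1-\mu(\cb_\delta)\bigr)^{m-1} \;.
\end{align*}
The last term tends to $0$ as $m\to\infty$, because $\mu(\cb_\delta)>0$.

\emph{On $H$.}
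In case~\eqref{e:A}, the set $H$ is empty.
In case~\eqref{e:B}, a heavy sphere $S_r$ carries at least half of the mass of $\cb_r$, so
$\nu(S_r)\le\nu(\cb_r)\le\e\,\mu(\cb_r)\le2\e\,\mu(S_r)$.
Hence, by~\eqref{e:B}, for all $m\ge M$,
\[
    \E\bigl[(f\,\I_H)(X^x_m)\bigr]
\le
    \sum_{S_r\text{ heavy}} C\,\frac{\nu(S_r)}{\mu(S_r)}\,\P(X^x_m\in S_r)
\le
    2C\e \;.
\]

Adding the two parts, $\limsup_{m}\E[f(X^x_m)]$ is at most $(K+1)\e$ in case~\eqref{e:A} and at most $2(C+1)\e$ in case~\eqref{e:B}.
Letting $\e\to0$ finishes the proof.
\end{proof}

\subsection{Tie-breaking rules that only see distances}
\label{s:rules}

The following class of rules was introduced by \citet{CC}.
It contains tie-breaking by smallest index and uniformly random tie-breaking.

\begin{definition}[ISIMIN]
An \emph{Independent Selector of Indices of Minimum Numbers} consists, for each $m$, of two objects.
One is a random element $\Theta_m$ of a measurable space $\cZ_m$, independent of $(X_1,\ldots,X_m)$.
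The other is a measurable map $\psi_m\colon[0,\infty)^m\times\cZ_m\to\{1,\ldots,m\}$ such that $\psi_m(r_1,\ldots,r_m,z)$ is always an index $k$ minimizing $r_k$.
The associated nearest neighbor is $X^x_m := X_{\psi_m(D_1,\ldots,D_m,\Theta_m)}$.
\end{definition}

Such a rule cannot tell where a point lies on its sphere, and so it has no bias.

\begin{proposition}
\label{p:isimin}
The nearest neighbors associated with an ISIMIN satisfy~\eqref{e:B} with $C=1$.
\end{proposition}

\begin{proof}
Fix $m\ge1$ and $r>0$ with $\mu(S_r)>0$.
The event
\[
    A_k := \bigl\{ \psi_m(D_1,\ldots,D_{k-1},r,D_{k+1},\ldots,D_m,\Theta_m)=k \bigr\}
\]
is independent of $X_k$.
On $\{X_k\in S_r\}$, it occurs exactly when the index $k$ is selected.
Thus, for every measurable $g\ge0$,
\[
    \E\bigl[(g\,\I_{S_r})(X^x_m)\bigr]
=
    \sum_{k=1}^m \E\bigl[\I_{A_k}\,(g\,\I_{S_r})(X_k)\bigr]
=
    \biggl(\sum_{k=1}^m\P(A_k)\biggr)\int_{S_r}g\dif\mu \;.
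\]
Dividing the case $g=f$ by the case $g=1$ gives~\eqref{e:B}, with equality, for $C=1$.
\end{proof}

\subsection{Lebesgue \texorpdfstring{$\iff$}{if and only if} Nearest Neighbor}
\label{s:iff}

We can now state the characterization, under Assumption~\ref{a:base}.
For bounded $\eta$, the next two statements are Theorem~5 and Corollary~1 of \citet{CC}.

\begin{theorem}
\label{t:main}
Suppose that \eqref{e:A} or \eqref{e:B} holds.
Then $x$ is a Lebesgue point if and only if $\eta(X^x_m)\to\eta(x)$ in $\cL^1$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{t:nn-leb} and~\ref{t:leb-nn}.
\end{proof}

\begin{corollary}
\label{c:main}
Suppose that ties are broken by an ISIMIN.
Then, whatever the law $\mu$, the point $x$ is a Lebesgue point if and only if $\eta(X^x_m)\to\eta(x)$ in $\cL^1$ as $m\to\infty$.
\end{corollary}

\begin{proof}
Proposition~\ref{p:isimin} supplies the hypothesis of Theorem~\ref{t:main}.
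\end{proof}

The same proofs also give information at points that are not Lebesgue points.
Let $\ell:=\limsup_{r\to0^+}\nu(\cb_r)/\mu(\cb_r)$.
Taking upper limits in the proof of Theorem~\ref{t:nn-leb}, and running the proof of Theorem~\ref{t:leb-nn} with any $\e>\ell$, we obtain
\[
    \frac{\ell}{e}
\le
    \limsup_{m\to\infty}\E\bigl[|\eta(X^x_m)-\eta(x)|\bigr]
\le
    \begin{cases}
        (K+1)\,\ell & \text{under \eqref{e:A},}\\
        2(C+1)\,\ell & \text{under \eqref{e:B}.}
    \end{cases}
\]
The lower bound requires neither condition.

\end{document}
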